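# Obstructions to the Markov property for stationary Cox processes and generalised shot noise

Claude

*Autonomous unpublished manuscript*

### Abstract

We study when a stationary Cox process on $\mathbb R^d$ can also be a Markov point process of finite range. If the driving intensity $Z$ is positive and has an exponential moment, and the lower tail of $\log Z$ is lighter than every scaled Poisson tail, then the process is Markov only if it is Poisson. The tail condition is sharp.

We then consider stationary generalised shot noise Cox processes with a bounded, radially nonincreasing kernel and bandwidths bounded away from zero. If $Z$ is positive, such a process is Markov if and only if it is Poisson, whatever the dependence between centres, weights and bandwidths. When $Z$ may vanish, we exclude the Markov property in two cases: when $Z$ can be arbitrarily large throughout any ball, and, for $d\ge2$, when the kernel is uniform, the bandwidths are bounded and the centres have a hard core. For positive kernels of the above type, it follows that Kingman's model of a regulated population has no stationary Markov equilibrium of finite, positive intensity. The proofs use an exchange identity for two copies of the intensity and the complex zeros of its Mellin transforms.

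*Keywords:* Cluster process; Cox process; generalised shot noise Cox process; Markov point process; Mellin transform; Papangelou conditional intensity; Widom–Rowlinson model

2020 Mathematics Subject Classification: Primary 60G55; Secondary 60E10, 62M30

## 1. Introduction

Most models for spatial point patterns come from one of two families. A Cox process $X$ is conditionally Poisson given a random intensity $Z$. A Markov point process has a conditional intensity that depends only on the points within a fixed distance [15], [16]. The families do meet, since the attractive area-interaction process belongs to both [1], [21]. This paper shows that stationarity severely restricts their intersection.

Our main concern is the class of *generalised shot noise Cox processes* (GSNCPs) of Møller and Torrisi [13]. These are driven by

$$Z(\xi)=\sum_j\gamma_jk_{b_j}(\xi-c_j),\qquad k_b(\xi)=b^{-d}k_1(\xi/b),\tag{1}$$

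where $k_1$ is a probability density and $\Phi=\{(c_j,b_j,\gamma_j)\}$ is an arbitrary point process of centres, bandwidths and positive weights. Their Markov properties head the list of open problems in [13]. Because the law of $\Phi$ is unrestricted, one might hope to choose it so that interaction between the centres cancels the long-range dependence caused by overlapping clusters.

We prove that this is impossible whenever $\Phi$ is stationary, $Z$ is positive with finite mean, $k_1$ is bounded and radially nonincreasing, and the bandwidths are bounded away from zero. Under these assumptions a GSNCP is Markov only if it is Poisson (Theorem 3). The same theorem treats kernels of bounded support for the usual centre processes.

The argument applies beyond shot noise. Consider any stationary, non-Poisson Markov Cox process with a positive intensity that satisfies an exponential moment condition. Then $\log Z$ cannot have a lower tail lighter than all scaled Poisson tails (Theorem 1), and $Z$ must have arbitrarily sharp peaks (Theorem 2).

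The idea is as follows. Under the Markov property, each irreducible component of the zero set of a joint Mellin transform of the intensity involves only nearby locations. A continuous translation, however, carries a zero along one component over a long distance. Continuity is essential: the results fail for processes invariant only under a lattice.

Section 2 contains motivation, assumptions and examples. Section 3 derives the consequences of the Markov property that we need. General Cox processes are treated in Section 4 and GSNCPs in Section 5. Section 6 lists the cases left open.

## 2. Background

### 2.1. Motivation and earlier work

(a) The closest earlier work is that of Baddeley, van Lieshout and Møller [2]. They showed that a Poisson cluster process with bounded clusters is nearest-neighbour Markov, and observed that it is typically not Markov of finite range. They also obtained the nearest-neighbour property for Markov centres and nonempty clusters. Møller [12] discussed Markov properties of shot noise Cox processes. We know of no earlier result that excludes a finite range for a general centre process. Non-Poisson centres are used in, for example, [14], [18] and [19].

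(b) The conditional intensity of a Cox process is the Bayes predictor $\mathrm E(Z(\xi)\mid X)$, which is computed by conditional simulation as in Section 4.3 of [13]. Thus $X$ is Markov precisely when the data within a fixed distance of $\xi$ suffice for exact prediction.

(c) On the line, Kingman [8] determined which renewal processes are Cox processes. Our question is a spatial counterpart. The standard spatial examples are marginals of Widom–Rowlinson models, which are shot noise weighted processes in the sense of [20]. They show that Theorem 1 is sharp.

(d) Felsenstein [5] noticed that independent reproduction and dispersal contradict the Poisson pattern assumed in classical population genetics. Kingman [9] examined this problem in a model where fecundity may depend on the whole parent generation, so that each generation is a GSNCP. Section 5.2 considers whether such regulation can maintain a Poisson pattern, or at least a Markov one.

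### 2.2. Assumptions and other preliminaries

Throughout, $Z$ is a measurable, nonnegative, stationary random field with $0<\mathrm EZ(0)<\infty$, and $X$ is the Cox process driven by $Z$. For a GSNCP, we take $\Phi$ to be invariant in law under translations of the centres. The process $X$ is Poisson if and only if $Z(0)$ is almost surely (a.s.) constant. We write $B(\xi,r)$ for the closed ball with centre $\xi$ and radius $r$.

Any such field is continuous in $L^1$, because
$$\mathrm E|Z(h)-Z(0)|=\mathrm E\int_{[0,1]^d}|Z(\xi+h)-Z(\xi)|\,d\xi\to0\qquad(h\to0).$$
Its restriction to a bounded open set $W$, viewed as a random element of $L^1(W)$, is therefore a limit in probability of step functions built from point values. Identities between finite-dimensional distributions thus extend to such restrictions, and we use this without comment.

We call $X$ *Markov* if there are $R<\infty$ and a measurable function $\lambda(\mathbf x,\xi)\ge0$, depending on the configuration $\mathbf x$ only through $\mathbf x\cap B(\xi,R)$, such that

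$$\mathrm E\sum_{\xi\in X}h(X\setminus\{\xi\},\xi)=\mathrm E\int h(X,\xi)\lambda(X,\xi)\,d\xi\tag{2}$$

for all measurable $h\ge0$. Interactions of every order are allowed, and neither stability nor continuity of $\lambda$ is assumed. By the Slivnyak–Mecke formula, (2) always holds with $Z(\xi)$ in place of $\lambda(X,\xi)$.

**Condition 1.** There are $a_0,r>0$ such that
$$\mathrm E\exp\Big(a_0Z(0)-\int_{B(0,r)}Z(\xi)\,d\xi\Big)<\infty.\tag{3}$$

**Condition 2.** The field $Z$ has the form (1), $k_1$ is a bounded, nonincreasing function of $\|\xi\|$, and $b_j\ge b_{\min}$ for a constant $b_{\min}>0$.

Condition 1 holds if $Z(0)$ has an exponential moment. We shall see that it also follows from Condition 2. The Gaussian, uniform and Cauchy kernels are all admitted by Condition 2.

### 2.3. Examples

**Example 1.** Let $N_{\mathbf x}(\xi)$ count the points of $\mathbf x$ in $B(\xi,1)$, and let $0\le\theta<1$. There is a stationary two-type Gibbs process $(X,Y)$ in which each type, given the other, is Poisson, with intensities $\theta^{N_Y}$ and $\theta^{N_X}$ respectively [6]. Then $X$ is a Cox process driven by $Z=\theta^{N_Y}$, and
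$$\mathrm E(Z(\xi)\mid X)=\exp\Big(-(1-\theta)\int_{B(\xi,1)}\theta^{N_X(\eta)}\,d\eta\Big).$$
So $X$ is Markov with $R=2$, and it is not Poisson. The case $\theta=0$ is an area-interaction process.

**Example 2.** Take $d=1$ and $\theta>0$ in Example 1. Then $Z$ is positive and piecewise constant. It has the form (1) with the uniform kernel and one centre for each interval of constancy. This is a non-Poisson Markov GSNCP, so the lower bound on the bandwidths in Condition 2 cannot be dropped.

**Example 3.** For $d=1$, put the centres at the integers, use the uniform density on $[-\frac12,\frac12]$, and take independent, identically distributed weights in $[1,2]$. The resulting Cox process is independent from cell to cell, hence Markov, and its intensity lies in $[1,2]$ almost everywhere. It is invariant only under integer translations. After a uniform random shift it is stationary, and Theorem 3 shows that it is then Markov only if the weights are constant.

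## 3. Consequences of the Markov property

### 3.1. Conditioning on a void

A *list* is a finite, possibly empty sequence of points, with repetitions allowed. Juxtaposition denotes concatenation. For a field $U$ and a list $x=(\xi_1,\dots,\xi_n)$, put $U^x=\prod_iU(\xi_i)$.

Let $U\ge0$ be a measurable stationary field such that $U(0)$ has an exponential moment, and put $M(x)=\mathrm EU^x$. We call sets $S,T\subset\mathbb R^d$ *detached* if

$$M(xyv)\,M(x'y'v)=M(xy'v)\,M(x'yv)\tag{4}$$

for all lists $x,x'$ in $S$, $y,y'$ in $T$ and $v$ in $\mathbb R^d$. We call $U$ *factorising*, with range $R$, if any two sets at distance greater than $R$ are detached.

For bounded Borel sets $V$, let $\mathrm P_V=\mathrm P(\,\cdot\mid X\cap V=\emptyset)$, regarded as a law for $Z$ or $\Phi$. Its density with respect to $\mathrm P$ is proportional to $\exp(-\int_VZ)$, so it is bounded and strictly positive.

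**Proposition 1.** *Suppose that $X$ is Markov with range $R$ and that Condition 1 holds. Then there is a factorising field $Z^\circ$, with range $R$, having the following property. If $W$ is bounded and open, and $V$ contains all points within distance $R+r$ of $W$, then $Z^\circ$ on $W$ has the law of $Z$ on $W$ under $\mathrm P_V$.*

*Proof.* Iterate (2), and also its version with $Z$ in place of $\lambda$. Use a test function which requires the remaining configuration to have no points in $V$. Comparing the two results gives

$$\mathrm E_VZ^x=\prod_{i=1}^n\lambda(\{\xi_1,\dots,\xi_{i-1}\},\xi_i)\quad\text{for almost every }x\in W^n.\tag{5}$$

By (3), $\mathrm E_V\exp(a_0Z(\xi))$ is bounded for $\xi\in W$. Hence the left side of (5) is continuous on $W^n$, and these moments determine the finite-dimensional distributions on $W$. The right side does not involve $V$. The distributions are therefore consistent and define a field $Z^\circ$. It is stationary because $Z$ is. It is continuous in $L^1$, so it has a measurable version.

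Let $\lambda(v;x)$ be the product of the factors that a list $x$ contributes to (5) when appended to $v$. Suppose that every point of $x,x'$ is farther than $R$ from every point of $y,y'$. For almost all such lists, both sides of (4) equal
$$M(v)^2\lambda(v;x)\lambda(v;x')\lambda(v;y)\lambda(v;y').$$
The constraint defines an open set and $M$ is continuous, so (4) holds throughout that set. ∎

In particular, $Z$ and $Z^\circ$ have equivalent laws on each bounded set.

**Remark 1.** Equation (5) does not need Condition 1. If $\lambda$ is bounded by a constant $\Lambda$, it gives $\mathrm E_V(\int_AZ)^n\le(\Lambda|A|)^n$ for all $n$ and all Borel $A\subset W$. Hence $Z(0)\le\Lambda$ a.s. Thus Condition 1 is automatic for locally stable Markov processes.

### 3.2. Exchanging two copies

Exchanging parts of two independent samples is a familiar device for Markov random fields [17]. Here the exchange preserves the pointwise product.

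**Proposition 2.** *Let $U',U''$ be independent copies of $U$, and let $S,T$ be detached. Then*
$$(U'_S,\,U''_S,\,U'_T,\,U''_T,\,U'U'')\overset{d}{=}(U'_S,\,U''_S,\,U''_T,\,U'_T,\,U'U''),$$
*where subscripts denote restrictions. Consequently,*

$$\mathrm E(fg\chi)\,\mathrm E(f'g'\chi)=\mathrm E(fg'\chi)\,\mathrm E(f'g\chi)\tag{6}$$

*if $f,f'$ are functions of $U_S$, $g,g'$ are functions of $U_T$, $\chi(U'U'')=\chi(U')\chi(U'')$, and the four expectations exist.*

*Proof.* By (4), corresponding finite collections of coordinates on the two sides have the same mixed moments. Replace each coordinate by its square root times an independent symmetric sign. The mixed moments still agree. The new coordinates have exponential moments, since $\sqrt{U'U''}\le(U'+U'')/2$, so their laws agree. Squaring proves the first assertion. For (6), take the expectation of $f(U')f'(U'')g(U')g'(U'')\chi(U'U'')$. ∎

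### 3.3. Following a zero

Let $\mathbb H=\{\operatorname{Re}s>0\}$, and let $\Omega$ be a finite product of copies of $\mathbb C$ and $\mathbb H$. Write its points as $(u,s,w)$, where $u$ and $w$ are single coordinates. The *$u$-line* through a point is obtained by varying $u$ alone, and similarly for $w$.

**Lemma 1.** *Let $F$ be holomorphic on $\Omega$ and satisfy*

$$F(u,s,w)F(u',s,w')=F(u,s,w')F(u',s,w).\tag{7}$$

*Let $D$ be an open disc. Let $\Gamma:[0,1]\times\overline D\to\Omega$ be continuous, and holomorphic in its second argument, with $F\circ\Gamma\ne0$ on $[0,1]\times\partial D$. Suppose that $F(p)=0$ for some $p\in\Gamma(0,D)$. Then $F$ vanishes identically either on the $u$-line through $p$ or on the $w$-line through some point of $\Gamma(1,D)$.*

*Proof.* We use the decomposition of a complex hypersurface into irreducible components, each of which is locally the zero set of one holomorphic function [3]. Let $\mathcal H$ be a component of $\{F=0\}$ containing $p$.

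Fix $u',w'$ with $F(u',\cdot,w')\not\equiv0$. By (7), $\mathcal H$ lies in one of the hypersurfaces $\{F(u,s,w')=0\}$ and $\{F(u',s,w)=0\}$, and so is a component of it. The first is a product set in the $w$ coordinate and the second in the $u$ coordinate. Hence $\mathcal H$ is a union of $w$-lines or a union of $u$-lines.

It remains to show that $\mathcal H$ meets $\Gamma(1,D)$. Let $J$ be the set of $\tau$ for which it meets $\Gamma(\tau,D)$. This set contains $0$. It is closed, because there are no zeros on $\partial D$. If $\tau\in J$, a local defining function of $\mathcal H$ composed with $\Gamma(\tau,\cdot)$ has an isolated zero. By Rouché's theorem the zero persists under small changes of $\tau$. Thus $J$ is also open, and $J=[0,1]$. ∎

## 4. Markov Cox processes with positive intensity

### 4.1. The lower tail

We use Ostrovskii's extension of the Marcinkiewicz theorem; see [11] and [4]. It states that if $\varphi(\sigma)=\mathrm Ee^{\sigma Y}$ is entire and has no zeros, and $\log^+\log\max_{|\sigma|=t}|\varphi(\sigma)|=o(t)$, then $Y$ is normal or constant.

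**Theorem 1.** *Assume Condition 1 and $Z(0)>0$ a.s. Put $L=\max\{0,-\log Z(0)\}$, and suppose that*

$$\mathrm E\exp\big(aL\log(1+L)\big)<\infty\quad\text{for every }a>0.\tag{8}$$

*If $X$ is Markov, then it is Poisson.*

*Proof.* Let $Y=\log Z^\circ$ and $\varphi(\sigma)=\mathrm Ee^{\sigma Y(0)}$. The field $Z^\circ$ inherits (8), and $Z^\circ(0)$ has an exponential moment. For all $a,t>0$ we have $tL\le aL\log(1+L)+te^{t/a}$. It follows that $\varphi$ is entire and satisfies Ostrovskii's growth condition.

Suppose that $\varphi$ has a zero. Surround it by a disc $D$ with no zeros on its boundary. By continuity in probability and uniform integrability, there is a small vector $h\ne0$ such that
$$\mathrm E\exp\big(\sigma\{(1-t)Y(0)+tY(h)\}\big)\ne0\qquad(\sigma\in\partial D,\ 0\le t\le1).$$
Choose $n$ with $n\|h\|>R$, and put
$$F(s_0,\dots,s_n)=\mathrm E\exp\sum_{j=0}^ns_jY(jh).$$
By (6), this entire function satisfies (7) with $u=s_0$ and $w=s_n$.

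Let $p(\tau)$, $0\le\tau\le1$, be the polygonal path through the successive coordinate vectors of $\mathbb C^{n+1}$. Put $\Gamma(\tau,\sigma)=\sigma p(\tau)$. By stationarity, Lemma 1 applies. But on each of the lines in its conclusion $F$ equals $\varphi$, and $\varphi(0)=1$. This contradiction shows that $\varphi$ has no zeros.

Hence $Y(0)$ is normal or constant. A nondegenerate log-normal variable has no exponential moment, so $Z^\circ(0)$ is constant. By equivalence of the laws, so is $Z(0)$. ∎

**Example 4.** In Example 1 with $\theta>0$, we have $L=|\log\theta|N_Y(0)$, and $N_Y(0)$ is dominated by a Poisson variable. The expectation in (8) is then finite whenever $a|\log\theta|<1$. Thus no single value of $a$ suffices in Theorem 1.

On the other hand, (8) holds if $Z$ is bounded away from zero. So a non-Poisson Cox process satisfying Condition 1 is never Markov after independent homogeneous Poisson noise has been added. The theorem also applies to $Z=(1+e^{-G})^{-1}$ for a measurable stationary Gaussian field $G$.

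### 4.2. Sharp peaks

Shot noise often violates (8). The next proposition needs a lower bound only on a short segment, and only on an event determined on one side of that segment.

**Proposition 3.** *Let $U$ be a factorising field with $U(0)>0$ a.s. Let $e$ be a unit vector and let $\delta,\kappa>0$. Suppose that an event $A$ of positive probability is determined by $\{U(\xi):e\cdot\xi\le-\delta\}$, and that $U(te)\ge\kappa$ a.s. on $A$ for each $t\in[0,\delta]$. Then $U(0)$ is a.s. constant.*

*Proof. Step 1: the range in direction $e$.* Let $r_*$ be the smallest nonnegative number such that

$$M(\xi\eta v)M(v)=M(\xi v)M(\eta v)\tag{9}$$

for all lists $v$ and all points $\xi,\eta$ with $e\cdot(\eta-\xi)>r_*$. It exists and is at most $R$. Since $M>0$, (9) says that $M(\eta v)/M(v)$ is unchanged when $\xi$ is appended to $v$. Repeated use extends (9) from points to lists. Hence $S$ and $T$ are detached whenever $e\cdot(\eta-\xi)>r_*$ for all $\xi\in S$ and $\eta\in T$.

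If $r_*=0$, then $U(0)$ and $U(te)$ are uncorrelated for $t>0$. Continuity in $L^2$ shows that $U(0)$ is constant. We assume from now on that $r_*>0$, and seek a contradiction. By minimality and stationarity, we can fix $\eta$ and $v$ such that $e\cdot\eta>r_*-\delta$ and (9) fails with $\xi=0$.

For $t\in[0,\delta]$, $\sigma\in\mathbb C$ and $\beta\in\mathbb H$, put
$$F_t(\sigma,\beta)=\mathrm E\big(\mathbf 1_A\,U(te)^\sigma\,U^{v+te}\,U(\eta+te)^\beta\big).$$
This function is jointly continuous, holomorphic in $(\sigma,\beta)$, and positive for real arguments. It is entire of order at most one in $\sigma$, by the lower bound on $A$ and the exponential moment.

For real $\sigma,\beta>0$, let $G(\sigma,\beta)$ be the same expectation without $\mathbf 1_A$. By stationarity it does not depend on $t$. The half-space that determines $A$ is detached from $\{\eta+te\}$, so (6) gives

$$\frac{F_t(\sigma,\beta)}{F_t(\sigma,\beta')}=\frac{G(\sigma,\beta)}{G(\sigma,\beta')}\qquad(\sigma,\beta,\beta'>0).\tag{10}$$

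By analytic continuation,

$$F_t(\sigma,\beta)F_0(\sigma,\beta')=F_0(\sigma,\beta)F_t(\sigma,\beta')\qquad(\sigma\in\mathbb C,\ \beta,\beta'\in\mathbb H).\tag{11}$$

*Step 2: existence of a zero.* Use Weierstrass's theorem to divide out the zeros in $\sigma$ that are common to all $\beta$, with their multiplicities. This gives $F_0(\sigma,\beta)=P(\sigma)H(\sigma,\beta)$, where $P$ is entire, $H$ is holomorphic, and $H(\sigma,\cdot)\not\equiv0$ for every $\sigma$. We claim that $H(\sigma_*,\beta_*)=0$ for some $\sigma_*\in\mathbb C$ and some real $\beta_*>0$.

Otherwise, for real $\beta,\beta'>0$, the functions $F_0(\cdot,\beta)$ and $F_0(\cdot,\beta')$ have the same zeros with the same multiplicities. By Hadamard's theorem their ratio is $e^{\alpha\sigma+\alpha'}$, and we may take $\alpha,\alpha'$ real. Since $U$ is positive,
$$\lim_{\sigma\to-\infty}F_0(\sigma,\beta)^{1/\sigma}=\operatorname*{ess\,inf}_AU(0)\in[\kappa,\infty)$$
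for every real $\beta>0$. Hence $\alpha=0$, and the right side of (10) does not depend on $\sigma$. Take $\beta=1$, let $\beta'\downarrow0$, and compare $\sigma=1$ with $\sigma\downarrow0$. This gives (9) for $0,\eta,v$, contrary to their choice. The claim follows.

*Step 3: translating the zero.* Choose a small disc $D$ about $\beta_*$, with $\overline D\subset\mathbb H$, such that $F_0(0,\cdot)\ne0$ on $\overline D$ and $H(\sigma_*,\cdot)\ne0$ on $\partial D$. Then choose an open disc $\Delta$ about $\sigma_*$ such that $H\ne0$ on $\Delta\times\partial D$. By the argument principle, $H(\sigma,\cdot)$ has a zero in $D$ for every $\sigma\in\Delta$.

Fixing $\beta'\in\partial D$ in (11), we obtain
$$F_t(\sigma,\beta)=Q_t(\sigma)H(\sigma,\beta),\qquad Q_t(\sigma)=F_t(\sigma,\beta')/H(\sigma,\beta'),\qquad\sigma\in\Delta.$$
Each $Q_t$ has only isolated zeros, since $F_t\not\equiv0$.

There is a continuous path $(t(\tau),\sigma(\tau))$ in $[0,\delta]\times\Delta$, with $t(0)=0$ and $t(1)=\delta$, along which $Q\ne0$. To construct it, use compactness to divide $[0,\delta]$ into finitely many closed intervals, on each of which some fixed $\sigma$ avoids the zeros. At each division point $t$, join the two values of $\sigma$ within the connected set $\{Q_t\ne0\}$.

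Along this path, $F_{t(\tau)}(\sigma(\tau),\cdot)$ has a zero in $D$ and is uniformly bounded away from zero on $\partial D$.

*Step 4: the contradiction.* Put $t_j=j\delta/n$, and define
$$F(\mathbf u,\mathbf q,\mathbf w)=\mathrm E\Big(\mathbf 1_A\prod_{j=0}^nU(t_je)^{u_j}\,(U^{v+t_je})^{q_j}\,U(\eta+t_je)^{w_j}\Big)$$
on $\mathbb C^{n+1}\times\mathbb H^{n+1}\times\mathbb H^{n+1}$. The sets $\{e\cdot\xi\le0\}$ and $\{\eta+\delta e\}$ are detached. Apply (6) with $f=\mathbf 1_AU(0)^{u_0}$ and $f'=\mathbf 1_AU(0)^{u_0'}$. It shows that $F$ satisfies (7) with $u=u_0$ and $w=w_n$.

Let $p(t)$ be the vector of linear interpolation weights of $t$ on the grid $t_0,\dots,t_n$. For $\varepsilon>0$, put
$$\Gamma(\tau,\beta)=\big(\sigma(\tau)p,\ p+\varepsilon\mathbf 1,\ \beta p+\varepsilon\mathbf 1\big),\qquad p=p(t(\tau)).$$
Let first $\varepsilon\downarrow0$ and then $n\to\infty$. We have
$$F(\Gamma(\tau,\beta))\to F_{t(\tau)}(\sigma(\tau),\beta)$$
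uniformly on $[0,1]\times\overline D$. Indeed, $\log U$ is finite and uniformly continuous in probability, and the integrands are bounded in $L^2$ by Hölder's inequality and the lower bound on $A$. In the same way, if $u_0$ is replaced by $0$ in $\Gamma(0,\beta)$, the value of $F$ converges uniformly to $F_0(0,\beta)\ne0$.

For suitable $n$ and $\varepsilon$, therefore, $F\circ\Gamma\ne0$ on $[0,1]\times\partial D$, and Rouché's theorem gives a zero of $F$ in $\Gamma(0,D)$. On the $u_0$-line through this zero, $F$ is nonzero at $u_0=0$. The $w_n$-line through any point of $\Gamma(1,D)$ contains $\Gamma(1,\partial D)$, where $F$ is also nonzero. This contradicts Lemma 1. ∎

For a ball $B$, let $m_Z(B)$ be the infimum of $Z$ over the rational points of $B$. By continuity in probability, $Z(\xi)\ge m_Z(B)$ a.s. for each $\xi\in B$.

**Theorem 2.** *Assume Condition 1 and $Z(0)>0$ a.s. If $X$ is Markov and not Poisson, then*

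$$\mathrm P\big(m_Z(B(y_i,\delta))<\varepsilon Z(0)\text{ for }i=1,\dots,n\big)>0\tag{12}$$

*for all distinct nonzero points $y_1,\dots,y_n$ and all $\delta,\varepsilon>0$.*

*Proof.* We prove (12) for every positive factorising field $U$ with $U(0)$ nonconstant. Proposition 1 then transfers it from $Z^\circ$ to $Z$.

Choose a unit vector $e$ for which the numbers $e\cdot y_i$ are distinct and nonzero. We may decrease $\delta$ until the projections of the balls $B_i=B(y_i,\delta)$ onto $e$ are disjoint and miss $0$. Order the balls so that each projection lies entirely above, or entirely below, $0$ and all preceding projections.

Choose $\kappa>0$ so that $A_0=\{\varepsilon U(0)\ge\kappa\}$ has positive probability. Put $A_i=A_{i-1}\cap\{m_U(B_i)<\kappa\}$. Suppose that there is a first index $i$ with $\mathrm P(A_i)=0$. Then $m_U(B_i)\ge\kappa$ a.s. on $A_{i-1}$. Translate $y_i$ to the origin and reverse $e$ if necessary. Proposition 3, with $A=A_{i-1}$, shows that $U(0)$ is constant, a contradiction. Hence $\mathrm P(A_n)>0$, which gives (12). ∎

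## 5. Generalised shot noise Cox processes

### 5.1. Failure of the Markov property

**Theorem 3.** *Let $X$ be a stationary GSNCP with finite, positive intensity which satisfies Condition 2.*

*(a) If $Z(0)>0$ a.s., then $X$ is Markov if and only if it is Poisson.*

*(b) If $\mathrm P(Z>K\text{ almost everywhere on }V)>0$ for every ball $V$ and every $K$, then $X$ is not Markov.*

*(c) Let $d\ge2$. Suppose that $k_1$ is positive and real analytic on the open unit ball and vanishes outside its closure. Suppose also that $b_j\le b_{\max}$ and $\|c_i-c_j\|\ge r_{\rm hc}$ for $i\ne j$, where $b_{\max}$ and $r_{\rm hc}$ are positive constants. Then $X$ is not Markov.*

*Proof.* We first show that shot noise has no sharp peaks. Regard $k_1$ as a function of the radius, and choose $r_0>0$ with $k_1(r_0)>0$. Put $s=r_0b_{\min}/(6\sqrt d)$ and $\delta=s/(2\sqrt d)$. Let $y_1,\dots,y_{2d}$ be the points at distance $s$ from $0$ on the coordinate axes.

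Given $\xi$, choose $i$ with $\xi\cdot y_i\le-s\|\xi\|/\sqrt d$. For $\eta\in B(y_i,\delta)$,
$$\|\xi+\eta\|^2\le\|\xi\|^2-s\|\xi\|/\sqrt d+4s^2.$$
If $\|\xi\|\ge4\sqrt d\,s$, this gives $\|\xi+\eta\|\le\|\xi\|$. Otherwise $\|\xi+\eta\|\le r_0b_{\min}$. In both cases $k_b(\xi)\le Ck_b(\xi+\eta)$ for all $b\ge b_{\min}$, where $C=k_1(0)/k_1(r_0)$. Summing over the centres, we obtain

$$Z(0)\le C\sum_{i=1}^{2d}\inf_{\eta\in B(y_i,\delta)}Z(\eta).\tag{13}$$

In particular, $Z(0)\le C'\int_{B(0,2s)}Z$ for a constant $C'$, so Condition 1 holds.

(a) A Poisson process is Markov. Conversely, (13) contradicts (12) for $\varepsilon=1/(2dC)$, so Theorem 2 applies.

(b) Suppose that $X$ is Markov. Let $I_V$ be the indicator that a field is positive almost everywhere on $V$. It is multiplicative, and $\mathrm EI_V(Z^\circ)>0$ for every ball $V$.

Let $V\subset V'$ be open balls, and let $W$ be an open set at distance greater than $R$ from the complement of $V$. Apply (6) to $Z^\circ$ with $S=W$, $T=V'\setminus\overline V$, $\chi=I_V$, $g=I_T$ and $f'=g'=1$. This gives
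$$\mathrm E(fI_{V'})\,\mathrm EI_V=\mathrm E(fI_V)\,\mathrm EI_{V'}.$$
So the law of $Z^\circ$ on $W$, given $I_V=1$, does not depend on the sufficiently large ball $V$. These laws define a stationary field $Z^+$.

On each bounded set, $Z^+$ has a bounded density with respect to $Z^\circ$. It therefore has a measurable version and an exponential moment, and it satisfies (13) with the infima taken over rational points. It is factorising, by (6) with $\chi(U)=I_V(U)U^v$. By Fubini's theorem and stationarity, $Z^+(0)>0$ a.s.

The proof of Theorem 2 now shows that $Z^+(0)$ equals a constant $z_0$. Thus $Z^\circ=z_0$ almost everywhere on $W$, a.s. on $\{I_V=1\}$. The same holds for $Z$, contradicting the hypothesis with $K=z_0$.

(c) Suppose that $X$ is Markov. Let $n(L)$ be the essential supremum of the number of centres in $C_L=(0,L)\times(0,1)^{d-1}$. It is finite by the hard core. It is unbounded in $L$, because the centres have positive intensity. Put $h=\frac12\min\{r_{\rm hc},b_{\min}\}$. We obtain a contradiction by proving

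$$n(L)\le n(L-h)\qquad\text{for }L>R+3h+4b_{\max}.\tag{14}$$

Let $N=n(L)$. Choose $(c_j,b_j)_{j\le N}$, with $c_j\in C_L$, in the support of the $N$th factorial moment measure of centres and bandwidths. The $c_j$ are at least $r_{\rm hc}$ apart.

Let $e$ be the first coordinate vector. Let $W$ be an open box containing all points within distance $2b_{\max}+h$ of $C_L$, and put
$$S=\{\xi\in W:e\cdot\xi<h+2b_{\max}\},\qquad T=\{\xi\in W:e\cdot\xi>L-2h-2b_{\max}\}.$$
These sets are more than $R$ apart. By Propositions 1 and 2, for large $V$ we can couple two pairs $(\Phi',\Phi'')$ and $(\tilde\Phi',\tilde\Phi'')$, each with law $\mathrm P_V\otimes\mathrm P_V$, so that their fields satisfy, almost everywhere,

$$\tilde Z'=Z'\text{ on }S,\qquad\tilde Z'=Z''\text{ on }T,\qquad\tilde Z'\tilde Z''=Z'Z''\text{ on }W.\tag{15}$$

Fix a small $\varepsilon>0$. Consider the event that, for each $j$, $\Phi'$ has a point $(c_j',b_j')$ within $\varepsilon$ of $(c_j,b_j)$, and $\Phi''$ has a point $(c_j'',b_j'')$ within $\varepsilon$ of $(c_j-he,b_j)$. It has positive probability, by stationarity and the equivalence of $\mathrm P_V$ and $\mathrm P$. We work on this event.

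Associate with each point $(c,b)$ the sphere $\partial B(c,b)$. Only finitely many spheres meet $W$, and each field is real analytic off its own spheres. The sphere $\Sigma=\partial B(c_j',b_j')$ has a relatively open part in the interior of $B(c_j'',b_j'')$. By the hard core, $\Sigma$ is not a sphere of $\Phi''$. Almost every point of that part therefore lies on no other sphere of $\Phi'$ or $\Phi''$.

Near such a point, $Z''$ is analytic and positive. The field $Z'$ is an analytic function plus a term that vanishes on one side of $\Sigma$ and is positive on the other. So $Z'Z''$ does not agree almost everywhere with an analytic function there. By (15), the point lies on a sphere of $\tilde\Phi'$ or $\tilde\Phi''$. For $d\ge2$, distinct spheres intersect in sets of surface measure zero. Hence $c_j'$ is a centre of $\tilde\Phi'$ or $\tilde\Phi''$, and by symmetry so is $c_j''$.

Since $0<\|c_j'-c_j''\|<r_{\rm hc}$, they cannot both be centres of $\tilde\Phi''$. Thus $\tilde\Phi'$ contains one of them. The same analyticity argument, applied to the first two identities in (15), identifies which one near the ends of the box. It is $c_j'$ if $e\cdot c_j\le h$, and $c_j''$ if $e\cdot c_j\ge L-h$.

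For small $\varepsilon$, these $N$ centres of $\tilde\Phi'$ are distinct and lie in $C_{L-h}$. This proves (14). ∎

**Example 5.** For a strictly positive kernel such as the Gaussian or Cauchy kernel, part (a) applies to every a.s. nonempty stationary $\Phi$ with $\mathrm EZ(0)<\infty$ and bandwidths bounded away from zero.

For a kernel of bounded support, the hypothesis of (b) holds if, with positive probability, each cell of a fine partition of $V$ contains as many centres as desired, with marks in a fixed compact set. This is the case for Poisson and mixed Poisson $\Phi$, including the generalised shot noise G Cox processes of [13]. It is also the case for Strauss and area-interaction centres with independent marking. Part (c) covers the uniform kernel with hard-core centres in $d\ge2$.

### 5.2. Kingman's model of a reproducing population

Part (a) leaves the possibility that $X$ is Poisson, and Example 3 with constant weights shows that this can occur. For a common bandwidth it requires a rigid centre process. The next proof combines two known ideas: the spectral condition for tilings by a function [10], and the principle that a spectral gap forces bounded holes [7].

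**Proposition 4.** *For every probability density $k$ on $\mathbb R^d$ there is $\ell<\infty$ with the following property. If $\gamma_j\ge0$ and $\sum_j\gamma_jk(\xi-c_j)$ equals a constant $\rho>0$ for almost every $\xi$, then every ball of radius $\ell$ contains some $c_j$.*

*Proof.* Choose $a>0$ such that the Fourier transform $\h\!\!\phantom{}$ of $k$ has no zeros in $B(0,2a)$. Let $\psi\ne0$ be a real Schwartz function whose Fourier transform is supported in $B(0,a)$. For large $s$, the function $f(\xi)=(s^2-\|\xi\|^2)\psi(\xi)^2$ has positive integral. Its Fourier transform is supported in $B(0,2a)$.

Wiener's division lemma gives $f=g*k$ for some $g\in L^1$. By Fubini's theorem, for almost every $\xi$,
$$\sum_j\gamma_jf(\xi-c_j)=\rho\int g=\rho\int f>0.$$
As $f\le0$ outside $B(0,s)$, some $c_j$ lies in $B(\xi,s)$. Take $\ell=s+1$. ∎

In Kingman's model, generation $G_{n+1}$, given $G_n$, is Poisson with intensity
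$$\sum_{c\in G_n}\gamma(c,G_n)\,k(\xi-c).$$
Here $\gamma\ge0$ is any measurable fecundity rule for which these intensities are a.s. locally integrable.

**Corollary 1.** *Suppose that every ball has positive probability of containing no point of $G_0$.*

*(i) For any $k$ and $\gamma$, no $G_n$ with $n\ge1$ is a homogeneous Poisson process of positive intensity.*

*(ii) Suppose also that $G_0$ is stationary, $\gamma$ is translation invariant, and $k$ is bounded, strictly positive and radially nonincreasing. Then no $G_n$ with $n\ge1$ and finite, positive intensity is Markov.*

*In particular, under the respective assumptions, the model has no equilibrium of either kind.*

*Proof.* A Cox process has positive void probabilities, so the hypothesis on $G_0$ holds for all later generations and for any equilibrium. If $G_n$ were homogeneous Poisson, its driving intensity would a.s. equal a constant almost everywhere. Proposition 4 excludes this, which proves (i).

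In (ii), the driving intensity is either positive everywhere or zero everywhere. If $G_n$ is Markov, Proposition 1 applies, and $Z^\circ$ inherits this dichotomy. By (6) with $\chi=1$, the event $\{Z^\circ(0)>0\}$ is independent of its distant translates, and hence of itself. Since the intensity is positive, this event has probability one. Theorem 3(a) and part (i) now give a contradiction. ∎

## 6. Concluding remarks

For positive intensities under Condition 2, Theorem 3 settles the finite-range Markov question for stationary GSNCPs. Examples 2 and 3 show that neither the lower bound on the bandwidths nor full translation invariance can be omitted.

The following questions are not settled here.

(i) For kernels of bounded support, parts (b) and (c) of Theorem 3 do not cover every centre process. An extension of Proposition 3 to fields that may vanish would close this gap.

(ii) Condition 1 is used to pass from integer moments to complex powers. Log Gaussian intensities have no exponential moment. For them, Remark 1 excludes only locally stable Markov descriptions.

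(iii) Theorems 1 and 2 give necessary conditions, and do not classify all Markov Cox processes. They also say nothing about Gibbs descriptions of infinite range.

## References

[1] Baddeley, A. J. and van Lieshout, M. N. M. (1995). Area-interaction point processes. *Ann. Inst. Statist. Math.* **47**, 601–619.

[2] Baddeley, A. J., van Lieshout, M. N. M. and Møller, J. (1996). Markov properties of cluster processes. *Adv. Appl. Prob.* **28**, 346–355.

[3] Chirka, E. M. (1989). *Complex Analytic Sets*. Kluwer, Dordrecht.

[4] Eremenko, A. and Fryntov, A. (2021). Stability in the Marcinkiewicz theorem. *J. Math. Phys. Anal. Geom.* **17**, 463–467.

[5] Felsenstein, J. (1975). A pain in the torus: some difficulties with models of isolation by distance. *Amer. Naturalist* **109**, 359–368.

[6] Georgii, H.-O. and Häggström, O. (1996). Phase transition in continuum Potts models. *Commun. Math. Phys.* **181**, 507–528.

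[7] Ghosh, S. and Lebowitz, J. L. (2018). Generalized stealthy hyperuniform processes: maximal rigidity and the bounded holes conjecture. *Commun. Math. Phys.* **363**, 97–110.

[8] Kingman, J. F. C. (1964). On doubly stochastic Poisson processes. *Proc. Camb. Phil. Soc.* **60**, 923–930.

[9] Kingman, J. F. C. (1977). Remarks on the spatial distribution of a reproducing population. *J. Appl. Prob.* **14**, 577–583.

[10] Kolountzakis, M. N. and Lagarias, J. C. (1996). Structure of tilings of the line by a function. *Duke Math. J.* **82**, 653–678.

[11] Linnik, Yu. V. and Ostrovskii, I. V. (1977). *Decomposition of Random Variables and Vectors*. American Mathematical Society, Providence, RI.

[12] Møller, J. (2003). Shot noise Cox processes. *Adv. Appl. Prob.* **35**, 614–640.

[13] Møller, J. and Torrisi, G. L. (2005). Generalised shot noise Cox processes. *Adv. Appl. Prob.* **37**, 48–74.

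[14] Møller, J. and Vihrs, N. (2022). Determinantal shot noise Cox processes. *Stat* **11**, e502.

[15] Møller, J. and Waagepetersen, R. P. (2003). *Statistical Inference and Simulation for Spatial Point Processes*. Chapman and Hall/CRC, Boca Raton, FL.

[16] Ripley, B. D. and Kelly, F. P. (1977). Markov point processes. *J. Lond. Math. Soc.* **15**, 188–192.

[17] van den Berg, J. (1993). A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Commun. Math. Phys.* **152**, 161–166.

[18] van Lieshout, M. N. M. and Baddeley, A. J. (2002). Extrapolating and interpolating spatial patterns. In *Spatial Cluster Modelling*, eds A. B. Lawson and D. Denison, Chapman and Hall/CRC, Boca Raton, FL, pp. 61–86.

[19] van Lieshout, M. N. M. and Lu, C. (2026). Bayesian inference of the latent states in independent cluster processes. Preprint, arXiv:2612.32146.

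[20] van Lieshout, M. N. M. and Molchanov, I. S. (1998). Shot noise weighted processes: a new family of spatial point processes. *Commun. Statist. Stoch. Models* **14**, 715–734.

[21] Widom, B. and Rowlinson, J. S. (1970). A new model for the study of liquid–vapor phase transitions. *J. Chem. Phys.* **52**, 1670–1684.
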